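# The sparsity limit of the bootstrapped debiased Lasso under sub-Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for one coefficient of an $s$-sparse linear model with $n$ observations and $p\ge 2s$ covariates, where $p\to\infty$ and $s\log p=o(n)$. Li's bootstrapped debiased Lasso (BS-DB) is built so that only weak signals contribute to its bias when the covariates are Gaussian and satisfy the irrepresentable condition. We determine how far this extends to well-conditioned sub-Gaussian covariates, keeping that condition and the usual penalty levels. Suppose all signals are strong. With an estimated correction score, the intervals are uniformly valid if and only if $s=o(n^{5/6}/\log^{1/3}p)$. With the score based on the true precision matrix, they are uniformly valid if and only if $s=o(n^{4/5}/\log^{1/5}p)$. The lower bounds use a mixture of two Gaussian laws whose overall covariance is the identity. Neither power of $n$ improves if the nonzero coefficients are arbitrarily large, or if the noiseless bootstrap is repeated a fixed number of times with the same score. The upper bounds involve the variance of the squared norm of the whitened active covariates. For log-concave sub-Gaussian designs with strong signals, they give validity throughout $s\log p=o(n)$.

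## 1. Introduction

### 1.1 Background

The debiased Lasso [14, 21] gives confidence intervals of length $n^{-1/2}$ when $s\log p\ll\sqrt n$. With unknown design covariance, this requirement cannot be removed in general [5]. For Gaussian designs with known covariance, much larger supports are allowed [3, 10]. Weaker tail assumptions have recently been studied in [16].

Li [12] took a different route, based on signal strength. The BS-DB estimator refits the Lasso to its own fitted values and subtracts the bias seen in that refit. For Gaussian designs satisfying the irrepresentable condition, Li bounds the remaining bias by $s_-\log p/n$, where $s_-$ counts only the weak signals. Gaussianity is presented there as a technical convenience. For sub-Gaussian designs, however, the only bound given is $s\log p/n$ [12, Theorem 3.7], which does not use irrepresentability. This leaves the range $\sqrt n/\log p\lesssim s\ll n/\log p$ undecided, even when $s_-=0$. We show that the answer lies strictly inside that range when $p$ is polynomial in $n$.

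Several earlier ideas enter our analysis.

- We start from Wainwright's primal–dual construction [17], but allow it to fail on many coordinates.
- The closest sub-Gaussian approximation of the Lasso that we know is due to Bellec and Kuchibhotla [2]. Their application to inference assumes a Gaussian design.
- Our bound on inverse Gram matrices uses the leave-one-out resolvent method, as in [1, 8, 13]. Those works control a whole class of quadratic forms. Beyond sub-Gaussianity, we need only the squared norm.
- Bias caused by leverage is familiar from regression with many covariates [7] and from sketching [8]. Bias caused by Lasso under-selection is studied in [18]. Our example combines the two effects.

### 1.2 The BS-DB approach

Let $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has i.i.d. rows distributed as $x$. Write $\Sigma=\mathbb E xx^T$ and $\Theta=\Sigma^{-1}$. The support $S$ of $\beta$ has size $s\ge1$, and the target is $\beta_j$. We normalize the noise variance to one and use the penalties
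$$\lambda=c_1\sqrt{\log p/n},\qquad \lambda_j=c_2\sqrt{\log p/n}.$$
Let $\mathcal L(y')$ minimize $\|y'-Xb\|^2/(2n)+\lambda\|b\|_1$ over $b$. The Lasso and its noiseless bootstrap are $\hat\beta=\mathcal L(y)$ and $\hat\beta^*=\mathcal L(X\hat\beta)$, with supports $\hat S$ and $\hat S^*$.

For an index set $A$, let $P_A$ be the projection onto the column space of $X_A$, and let $P_A^\perp=I-P_A$. The two correction scores of [12] are defined through
$$
\tilde w^A=\begin{cases}X\kappa^A,&\Theta\text{ unknown},\\ P^\perp_{A\setminus\{j\}}X\Theta_j,&\Theta\text{ known},\end{cases}
\qquad
w^A=\frac{n\tilde w^A}{X_j^T\tilde w^A},
$$
where
$$
\kappa^A\in\arg\min_{\kappa:\,\kappa_j=1}\Big\{\frac{\|X\kappa\|^2}{2n}+\lambda_j\sum_{l\notin A\cup\{j\}}|\kappa_l|\Big\}.\tag{1}
$$
With $\hat w=w^{\hat S}$, the estimator is
$$
\hat\beta_j^{BS}=\hat\beta_j+\frac{\hat w^T(y-X\hat\beta)}n-\Big(e_j-\frac{X^T\hat w}n\Big)^T(\hat\beta^*-\hat\beta).\tag{2}
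$$
The interval is $\hat\beta_j^{BS}\pm q_{1-\alpha/2}\|\hat w\|/n$, where $q_{1-\alpha/2}$ is the standard normal quantile.

Our lower bound also covers bootstrap iteration in the spirit of [9]. Put $\hat\beta^{[0]}=\hat\beta$ and $\hat\beta^{[r]}=\mathcal L(X\hat\beta^{[r-1]})$. An *iterated version* of BS-DB replaces $\hat\beta^*-\hat\beta$ in (2) by
$$\sum_{r=1}^R\omega_r(\hat\beta^{[r]}-\hat\beta^{[r-1]}),\qquad\sum_{r=1}^R\omega_r=1,\tag{3}$$
with $R$ and the weights fixed. The double bootstrap corresponds to the weights $(2,-1)$.

### 1.3 Summary of our contributions

Let $\rho_S$ be the largest row $\ell_1$-norm of $\Sigma_{S,S}^{-1}$, and define
$$
s_-=|\{l\in S:|\beta_l|\le8\rho_S\lambda\}|,\qquad
\tau^2=\operatorname{Var}(x_S^T\Sigma_{S,S}^{-1}x_S),\qquad
k=s_-+\frac{s\tau^2}{n^2}.
$$
Gaussian designs have $\tau^2=2s$. Sub-Gaussian designs have $\tau\lesssim s$, and this order can be attained. The following results assume Conditions 3.1–3.3, $s\log p=o(n)$, and sufficiently large constants $c_1,c_2$.

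**(a)** The quantity $k$ acts as the effective number of weak signals. The remainder of BS-DB is $O_P(r_n)$, where
$$
r_n=\begin{cases}k\log p/n,&\Theta\text{ unknown},\\ k\log p/n+\tau\sqrt{k\log p}/n^{3/2},&\Theta\text{ known}.\end{cases}\tag{4}
$$
The leading term is asymptotically normal without any sparsity assumption on $\Theta$ (Theorem 3.4).

**(b)** When $s_-=0$ and $p\ge2s$, both bounds are attained for every order of $\tau$ with $n/\sqrt s\ll\tau\lesssim s$ (Theorem 3.5). This gives the following limits.

| Score | Worst-case bias for given $\tau$ | Valid over all the sub-Gaussian designs iff |
|---|---|---|
| $\Theta$ unknown | $s\tau^2\log p/n^3$ | $s^3\log p=o(n^{5/2})$ |
| $\Theta$ known | $\tau^2\sqrt{s\log p}/n^{5/2}$ | $s^5\log p=o(n^4)$ |

**(c)** The lower bounds hold for every iterated version. They also hold with arbitrarily large nonzero coefficients, after dividing the bias by $\sqrt{\log p}$.

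### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $H=X^TX/n$, and $\mathbf 1_A$ for the indicator vector of $A$. Limits are taken along arbitrary sequences of models with $n,p\to\infty$. The abbreviation "w.h.p." means with probability tending to one. Constants $c,C$ may change between lines. They depend only on $c_1,c_2$ and the constants in the conditions, and in the example also on $L$ and the weights in (3).

### 1.5 Organization of the rest of the paper

Section 2 constructs the example and Section 3 states the results. Section 4 discusses their scope. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2. A mixture design

### 2.1 The construction

Assume $p\ge2s$ and $s\log p=o(n)$. Choose $\tau_0\le s/4$ with $s\tau_0^2/n^2\to\infty$. For a constant $L$ specified below, set
$$\theta_0=\tau_0/n,\qquad m=\lfloor s\theta_0^2/(32L^2)\rfloor.$$
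Then $m\to\infty$ and $m=o(s)$. Take disjoint sets $T,B,\{j\}$ with $|B|=m$. We use two configurations.

- **Configuration I.** Fix any $L>8$. Let $|T|=s-m$, and let $\beta_l=L\lambda$ on $B$.
- **Configuration II.** Let $L=1$ and $|T|=s$, and let $\beta_l=0$ on $B$.

In both, the coefficients on $T$ are arbitrary numbers not smaller than one. All remaining coefficients, including $\beta_j$, are zero. The noise is standard Gaussian.

Put $u=\mathbf 1_B/\sqrt m$ and $v=\mathbf 1_T/\sqrt{|T|}$. Let $\Pi$ project onto the vectors supported on $T$ and orthogonal to $v$. Define
$$\Gamma=\gamma_0\Pi+\gamma_1(uv^T+vu^T)+\gamma_2(ue_j^T+e_ju^T),$$
where
$$
\gamma_0=\frac{\tau_0}{|T|-1},\qquad
\gamma_1=\frac L{\theta_0}\sqrt{\frac m{|T|}},\qquad
\gamma_2=\begin{cases}\sqrt m\lambda_j/(2\theta_0),&\Theta\text{ unknown},\\1/4,&\Theta\text{ known}.\end{cases}
$$
For large $n$ we have $\gamma_0\le1/2$ and $\gamma_1,\gamma_2\le1/4$, so $\|\Gamma\|\le1/2$. Draw independent, unobserved, uniform signs $h_i$, and let
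$$x_i\mid h_i\sim N(0,I_p+h_i\Gamma).\tag{5}$$

This design is sub-Gaussian, with $\Sigma=\Theta=I_p$ and $\rho_S=1$. Both configurations have $s_-=0$ for large $n$. They therefore meet every assumption of [12, Theorem 3.6] except Gaussianity, provided $L$ in Configuration I exceeds the constant defining strong signals there.

### 2.2 The intuition

Rows with $h_i=1$ have larger norm on $T$, and hence higher leverage. Regressing out $X_T$ gives them less weight. The remaining columns then behave roughly as if their covariance were $I-\theta_0\Gamma$.

This has two consequences. First, the shrinkage on $T$, which has length about $\sqrt s\lambda$, shifts every coordinate of $B$ by about $-L\lambda$. Second, $X_j$ becomes partially correlated with $X_B$, so errors on $B$ reach the target.

In Configuration I the shift hides strong signals, which are then absent from the bootstrap model. In Configuration II it moves null variables to the selection threshold. The noise decides which of them enter, and a noiseless bootstrap cannot reproduce that selection bias.

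## 3. Theoretical properties

Fix $M\ge2$ and $0\le\phi<1$, and let $\|Z\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|Z|^q)^{1/q}$.

**Condition 3.1 (Sub-Gaussian designs).** The vector $x$ is centered, the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\|a^T\Sigma^{-1/2}x\|_{\psi_2}\le M\|a\|$ for all $a$.

**Condition 3.2 (Sub-Gaussian errors).** The errors are i.i.d. and independent of $X$, with mean zero, variance one and $\psi_2$-norm at most $M$.

**Condition 3.3 (Irrepresentable condition).** $\max_{l\notin S}\|\Sigma_{l,S}\Sigma_{S,S}^{-1}\|_1\le\phi$.

The models of Section 2 satisfy these conditions for every such $M$ and $\phi$.

We use one standard estimate [15, Theorem 5.39]. Let $G$ be the sample second-moment matrix of $n$ i.i.d. isotropic vectors in $\mathbb R^d$ with bounded sub-Gaussian norm. If $d+t\le n$, then
$$\mathbb P\big(\|G-I\|>C\sqrt{(d+t)/n}\big)\le2e^{-t}.\tag{6}$$
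By a union bound over supports, there is $c_0=c_0(M)>0$ such that, w.h.p.,
$$\frac{\|a\|^2}{2M}\le\frac{\|Xa\|^2}n\le2M\|a\|^2\quad\text{whenever }\|a\|_0\le N:=\lfloor c_0n/\log p\rfloor.\tag{7}$$
When $s\log p=o(n)$, we eventually have $k\le2s=o(N)$.

### 3.1 Preliminary lemmas

The first lemma shows that the fluctuation of the squared norm controls the directional bias of least squares.

**Lemma 3.1 (Least squares in a fixed direction).** *Assume Condition 3.1. Let $\xi\in\mathbb R^d$ be a linear image of $x$ with identity covariance, and put $\tau_\xi^2=\operatorname{Var}\|\xi\|^2$. Let $\eta,\eta'$ be linear functionals of $x$ with variance at most one, uncorrelated with $\xi$ and with each other. Denote the corresponding samples by $\Xi,\boldsymbol\eta,\boldsymbol\eta'$, and put $G=\Xi^T\Xi/n$.*

*If $d\le cn$, there is $\mu\in[1,2]$, depending only on $n$ and the law of $\xi$, with the following property. For fixed unit vectors $a,b$ and $1\le t\le cn$, each of*
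$$
|a^TG^{-1}b-\mu a^Tb|,\qquad |a^TG^{-1}\Xi^T\boldsymbol\eta|/n,\qquad |\boldsymbol\eta'^T(I-\Xi G^{-1}\Xi^T/n)\boldsymbol\eta|/n
$$
*is at most $C(\tau_\xi/n+\sqrt{t/n})$, with probability at least $1-Ce^{-t}$.*

Let $\hat D=(\hat\beta-\beta)-(\hat\beta^*-\hat\beta)$ be the part of the Lasso error that the bootstrap does not reproduce.

**Lemma 3.2 (Selection errors of the two fits).** *Assume Conditions 3.1–3.3 and $s\log p=o(n)$, and let $c_1$ be sufficiently large. There is a constant $C_1$ such that, w.h.p.,*
$$|\hat S\triangle S|+|\hat S^*\setminus S|\le C_1k,\qquad \max_{|J|\le C_1k}\|\hat D_J\|\le C\sqrt k\lambda.$$

The next lemma makes the leverage effect of Section 2.2 precise.

**Lemma 3.3 (Partial correlations in the mixture).** *In either configuration of Section 2, put $V=B\cup\{j\}$ and*
$$K=X_V^TP_T^\perp X_V/n,\qquad g=H_{V,T}H_{T,T}^{-1}\mathbf 1_T.$$
*Then $\tau/\tau_0\to1$, and*
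$$\|g+L\mathbf 1_B\|=O_P(\sqrt{ms/n}),\qquad \|K_{B,j}+\theta_0\gamma_2u\|=o_P(\theta_0\gamma_2).$$

### 3.2 Illustration of the remaining bias

Since $X_j^T\hat w=n$, definition (2) gives
$$\hat\beta_j^{BS}-\beta_j=\frac{\hat w^T\epsilon}n-\sum_{l\ne j}\frac{X_l^T\hat w}n\,\hat D_l.\tag{8}$$
Both scores are orthogonal to the selected columns other than $X_j$. By Lemma 3.2, the sum thus has $O(k)$ nonzero terms, on which $\hat D$ has norm $O(\sqrt k\lambda)$.

The estimated score keeps every sample correlation $X_l^T\hat w/n$, $l\ne j$, at order $\lambda_j$. The score based on $\Theta$ has no such constraint, and projection can leave it with correlations of total length $\tau/n$. This accounts for the additional term in (4).

### 3.3 Main theorems

**Theorem 3.4 (Upper bound).** *Assume Conditions 3.1–3.3 and $s\log p=o(n)$. Let $c_1,c_2$ be sufficiently large in terms of $M,\phi$. For either score, w.h.p.,*
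$$\big|\hat\beta_j^{BS}-\beta_j-\epsilon^Tw^S/n\big|\le Cr_n,\qquad c\sqrt n\le\|w^S\|\le C\sqrt n,$$
*with $r_n$ as in (4). Moreover, $\epsilon^Tw^S/\|w^S\|\Rightarrow N(0,1)$, and $\|\hat w\|/\|w^S\|\to1$ in probability. In particular, the coverage tends to $1-\alpha$ if $\sqrt n\,r_n\to0$.*

When $s_-=0$, the orders of $r_n$ are those in the table of Section 1.3. The next theorem shows that they are attained.

**Theorem 3.5 (Lower bound).** *Consider either configuration of Section 2, under the assumptions made there, with $c_1,c_2>4$. Let $\hat\beta_j^{BS}$ be BS-DB or any iterated version, with either score. Then $\|\hat w\|/\sqrt n\to1$ in probability, and*
$$\hat\beta_j^{BS}-\beta_j=Z_n/\sqrt n-(1+o_P(1))\,b_n,\qquad Z_n\Rightarrow N(0,1),$$
*where*
$$b_n=\theta_0\gamma_2\sqrt m\,d_n,\qquad d_n=\begin{cases}\lambda,&\text{Configuration I},\\(2\pi n)^{-1/2},&\text{Configuration II}.\end{cases}$$
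*Thus $b_n\asymp r_n$ in Configuration I, and $b_n\asymp r_n/\sqrt{\log p}$ in Configuration II. If $\sqrt n\,b_n\to\infty$, the coverage tends to zero.*

Call an interval *uniformly valid* on a class of models if its coverage tends to $1-\alpha$ uniformly on that class.

**Corollary 3.6 (The sparsity limits).** *Let $p\ge2s$ and $s\log p=o(n)$, and let $c_1,c_2$ be sufficiently large. Consider all models satisfying Conditions 3.1–3.3 with $|S|=s$ and $s_-=0$.*

*(i) For unknown $\Theta$, BS-DB is uniformly valid if and only if $s^3\log p=o(n^{5/2})$.*

*(ii) For known $\Theta$, it is uniformly valid if and only if $s^5\log p=o(n^4)$.*

*(iii) Restrict the class by any prescribed lower bound on $\min_{l\in S}|\beta_l|$. Uniform validity still requires $s^3\sqrt{\log p}=o(n^{5/2})$ for unknown $\Theta$, and $s=o(n^{4/5})$ for known $\Theta$.*

*All the necessary conditions also apply to iterated versions.*

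### 3.4 When the active covariates lie in a thin shell

Klartag and Lehec [11, Theorem 1.1] proved that every centered isotropic log-concave vector $\xi\in\mathbb R^d$ satisfies $\operatorname{Var}\|\xi\|^2\le Cd$, with a universal constant $C$. This removes the obstruction for a broad class of designs.

**Corollary 3.7.** *Under the assumptions of Theorem 3.4, suppose that $x$ is log-concave, or more generally that $\tau^2=O(s)$. If $s_-\log p=o(\sqrt n)$, both BS-DB intervals have coverage tending to $1-\alpha$.*

Even for Gaussian designs, this dispenses with the sparsity condition on $\Theta_j$ in [12, Theorem 3.6(ii)].

## 4. Discussion

Under irrepresentability, strong signals carry BS-DB well beyond square-root sparsity for all well-conditioned sub-Gaussian designs. Reaching nearly linear sparsity requires more, and a thin shell for the active covariates is enough. In the worst case, the estimated score tolerates a larger support than the score based on the true precision matrix.

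Our lower bounds concern BS-DB and its iterates, and they are not minimax bounds over all estimators. Concave penalties [19] avoid the shrinkage of large coefficients that drives the example. Sharpness is proved for $s_-=0$ and in the worst case for a given $\tau$, so a particular design with large $\tau$ may behave better. We do not claim that the dependence on $s_-$ is optimal when $\Theta$ is known. All results are asymptotic, and we have not measured the effect at moderate sample sizes.

## 5. Proofs of the main theorems

Lemma 3.1 is used through the following observation. Suppose a random vector $\psi$ of dimension at most $p$ satisfies
$$\mathbb P\big(|a^T\psi|>C(\tau/n+\sqrt{t/n})\big)\le Ce^{-t}$$
for each fixed unit vector $a$ and all $1\le t\le cn$. Then, for any fixed $C'$, w.h.p.,
$$\|\psi_J\|\le C\big(\tau/n+\sqrt{|J|\log p/n}\big)\quad\text{for all }|J|\le C's.\tag{9}$$
To see this, take a $1/2$-net of at most $5^q$ unit vectors on each support of size $q$, and set $t=q\log(5p^2)=o(n)$. The total failure probability is at most $C\sum_{q\ge1}p^{-q}$.

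### 5.1 Proof of Theorem 3.4

Work on (7) and on the event of Lemma 3.2. Let $\mathcal A=\{A:|A\triangle S|\le C_1k\}$. Put $\chi=\sqrt k\lambda$ for unknown $\Theta$, and $\chi=\sqrt k\lambda+\tau/n$ for known $\Theta$. Then $\chi\to0$ and $r_n\asymp\chi\sqrt k\lambda$. We first prove that, w.h.p.,
$$
\max_{A\in\mathcal A}\frac{\|\tilde w^A-\tilde w^S\|}{\sqrt n}\le C\chi,\qquad
\max_{j\notin J,\ |J|\le C_1k}\frac{\|X_J^T\tilde w^S\|}n\le C\chi,\tag{10}
$$
and
$$\|\tilde w^S\|^2/n\in[c,C],\qquad X_j^T\tilde w^S/n\in[c,C].\tag{11}$$

**(i) Unknown $\Theta$.** Comparison with $\kappa=e_j$ in (1) gives $\|X\kappa^A\|\le\|X_j\|$. Let $F$ consist of at most $N$ nonzero penalized coordinates of $\kappa^A$. The KKT conditions and (7) give
$$|F|\lambda_j^2=\|X_F^TX\kappa^A/n\|^2\le4M^2.$$
For large $c_2$ this forces $|F|\le N/4$. Hence there are at most $N/4$ such coordinates in total, and $\|\kappa^A\|_0\le N/2$ for $A\in\mathcal A$. This counting argument is in the style of [20].

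Let $\Delta=\kappa^A-\kappa^S$, so that $\Delta_j=0$. The two penalties agree outside $A\triangle S$. Subtracting their KKT conditions and using monotonicity of subgradients, we obtain
$$\frac{\|\Delta\|^2}{2M}\le\Delta^TH\Delta\le\lambda_j\|\Delta_{A\triangle S}\|_1\le\lambda_j\sqrt{C_1k}\,\|\Delta\|.$$
This proves the first bound in (10). The second follows from $|X_l^T\tilde w^S|/n\le\lambda_j$ for $l\ne j$. The KKT conditions also give
$$X_j^T\tilde w^S/n\ge\|X\kappa^S\|^2/n\ge\|\kappa^S\|^2/(2M)\ge1/(2M).$$
Together with $\|X\kappa^S\|\le\|X_j\|$, this proves (11) and $\|\kappa^S\|\le2M$.

We also need a bound on the entries of the score. Delete the $i$th squared term from (1), with $A=S$, and let $\kappa^{(i)}$ minimize the result over $\{\kappa_j=1,\|\kappa\|\le2M\}$. Adding the two optimality inequalities gives $|x_i^T\kappa^S|\le|x_i^T\kappa^{(i)}|$. Since $\kappa^{(i)}$ is bounded and independent of $x_i$, a union bound yields $\|\tilde w^S\|_\infty=O_P(\sqrt{\log n})$.

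**(ii) Known $\Theta$.** Put $S'=S\setminus\{j\}$ and $\boldsymbol\eta=X\Theta_j$. Write the least squares decomposition as $\boldsymbol\eta=X_{S'}\hat\gamma+\tilde w^S$. The variable $\Theta_j^Tx$ is uncorrelated with $x_{-j}$. Removing $j$ from $S$ changes the whitened squared norm by at most the square of one standardized linear functional. It therefore changes $\tau$ by at most $C$.

Apply Lemma 3.1 to the whitened $x_{S'}$, with $\eta$ proportional to $\Theta_j^Tx$. For its third bound, take $\eta'$ proportional to the population residual of $a^Tx_{-j}$ on $x_{S'}$. By (9), w.h.p.,
$$\|\hat\gamma_{J\cap S'}\|+\|X_J^T\tilde w^S\|/n\le C\chi\qquad(j\notin J,\ |J|\le C_1k).$$
This contains the second bound in (10). For $A'=A\setminus\{j\}$,
$$\tilde w^A-\tilde w^S=P_{A'}^\perp X_{S'\setminus A}\hat\gamma_{S'\setminus A}-P_{A'}\tilde w^S.$$
By (7), the first term has norm at most $C\chi\sqrt n$. Since $X_{S'}^T\tilde w^S=0$, the second has norm at most $C\|X_{A'\setminus S}^T\tilde w^S\|/\sqrt n\le C\chi\sqrt n$. This proves (10).

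Next, $\mathbb E\|X_{S'}^T\boldsymbol\eta/n\|^2\le Cs/n$, so $\|\tilde w^S-\boldsymbol\eta\|=o_P(\sqrt n)$. It follows that $X_j^T\tilde w^S/n=1+o_P(1)$ and $\|\tilde w^S\|^2/n=\Theta_{jj}+o_P(1)$, which proves (11). Also, $\|\boldsymbol\eta\|_\infty=O_P(\sqrt{\log n})$.

**(iii) Conclusion.** By (11) and $\chi\to0$, the bounds (10) also hold for the normalized scores $w^A$. In particular, $\|\hat w\|/\|w^S\|\to1$ in probability.

The sum in (8) runs over $J=(S\cup\hat S^*)\setminus(\hat S\cup\{j\})$, and $|J|\le C_1k$. Its absolute value is at most
$$\big(\|X_J^Tw^S\|/n+C\|\hat w-w^S\|/\sqrt n\big)\|\hat D_J\|\le C\chi\sqrt k\lambda.$$
Every $w^A$ is a function of $X$, and $|\mathcal A|\le(p+1)^{C_1k}$. A sub-Gaussian union bound conditional on $X$ gives, w.h.p.,
$$\max_{A\in\mathcal A}|\epsilon^T(w^A-w^S)|/n\le C\chi\sqrt{k\log p/n}.$$
If $C_1k<1$, this is trivial because $\mathcal A=\{S\}$. The remainder bound follows.

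In both cases, $w^S/\|w^S\|$ is within $o_P(1)$ in Euclidean norm of a function of $X$ whose largest absolute entry is $o_P(1)$. Lyapunov's theorem, conditional on $X$, gives the normal limit. ∎

### 5.2 Proof of Theorem 3.5

For an iterated version, define $\hat D$ with (3) in place of $\hat\beta^*-\hat\beta$. Identity (8) remains true.

**(i) Reduction to $U=T\cup V$.** First restrict all Lasso problems, and problem (1), to the coordinates in $U$. By (6), $\|H_{U,U}-I\|=O_P(\sqrt{s/n})$. The same bound then holds for the Schur complement, so $\|K-I\|=O_P(\sqrt{s/n})$.

Each Lasso fit $b$ has a response $Xb'+\epsilon'$. Here $(b',\epsilon')=(\beta,\epsilon)$ for the first fit. For later fits, $b'$ is the preceding fit and $\epsilon'=0$. The KKT conditions read
$$(b-b')_U=H_{U,U}^{-1}(X_U^T\epsilon'/n-\lambda\zeta),\qquad\zeta\in\partial\|b_U\|_1.$$
Hence $\|b-b'\|=O_P(\sqrt s\lambda)=o_P(1)$. W.h.p., all the finitely many fits are therefore positive on $T$, and their residuals have norm at most $2\sqrt n$. The residual in (1) has norm at most $\|X_j\|\le2\sqrt n$ as well.

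The columns outside $U$ are standard Gaussian and independent of $(X_U,\epsilon)$. W.h.p., their inner products with these residuals, divided by $n$, are at most $4\sqrt{\log p/n}<\min(\lambda,\lambda_j)$ in absolute value. By strict dual feasibility, the restricted solutions are the unique unrestricted solutions.

**(ii) The fits on $B$.** Put $f=X_V^TP_T^\perp\epsilon/n$. Given $X$, it has law $N(0,K/n)$, so $\|f\|_\infty\le\lambda/2$ w.h.p. Since $\zeta_T=\mathbf 1_T$, the residual of a fit is
$$P_T^\perp\{\epsilon'-X_V(b-b')_V\}+\lambda X_TH_{T,T}^{-1}\mathbf 1_T.$$
Its KKT conditions on $V$ are therefore
$$\lambda\zeta_V=f'+\lambda g-K(b-b')_V,$$
where $f'=f$ for the first fit and $f'=0$ afterwards. In particular, $\|(b-b')_V\|=O_P(\sqrt m\lambda)$.

Write $\approx$ for equality up to a vector of norm $o_P(\sqrt{m/n})$. Since $\lambda\sqrt{ms/n}=o(\sqrt{m/n})$, Lemma 3.3 gives
$$b_B+\lambda\zeta_B\approx b'_B+f'_B-L\lambda\mathbf 1_B.\tag{12}$$
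Soft thresholding at $\lambda$ is 1-Lipschitz and maps the left side to $b_B$. Thus $\hat\beta_B\approx0$ in Configuration I, and $\hat\beta_B\approx\min(f_B,0)$, coordinatewise, in Configuration II.

For $a\le0$, soft thresholding maps $a-L\lambda$ to $a-(L-1)\lambda\le0$. By induction, every bootstrap increment on $B$ is $\approx-(L-1)\lambda\mathbf 1_B$. The weights in (3) sum to one, so
$$\hat D_B\approx D^0:=\begin{cases}-\lambda\mathbf 1_B,&\text{Configuration I},\\ \min(f_B,0),&\text{Configuration II}.\end{cases}\tag{13}$$
We may write $f_B=K_{B,B}^{1/2}Z/\sqrt n\approx Z/\sqrt n$ with $Z\sim N(0,I_m)$. Since $\mathbb E\min(Z_1,0)=-(2\pi)^{-1/2}$, the law of large numbers gives, in both configurations,
$$u^TD^0=-(1+o_P(1))\sqrt m\,d_n,\qquad\|D^0\|+\|f_B\|=O_P(\sqrt m\,d_n).\tag{14}$$

Let $\hat\zeta$ be the subgradient of the first fit. By (12), $\lambda\hat\zeta_B\approx z^0:=f_B-D^0-\lambda\mathbf 1_B$. The entries of $z^0$ lie in $[-\lambda,\lambda/2]$. At a selected coordinate $\hat\zeta_l=\pm1$, and either sign gives
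$$|\lambda\hat\zeta_l-z_l^0|\ge(z_l^0+\lambda)/3=|f_l-D_l^0|/3.$$
Consequently,
$$(f_B-D^0)_{B\cap\hat S}\approx0.\tag{15}$$

**(iii) The correction score.** As $T\subseteq\hat S\subseteq U$, either score has the form
$$\hat w=P_T^\perp(X_j+X_B\kappa)/\nu,\qquad\nu=K_{jj}+K_{j,B}\kappa,$$
for some $\kappa\in\mathbb R^B$. The vector $K_{B,j}+K_{B,B}\kappa$ vanishes on $B\cap\hat S$. For known $\Theta$, $\kappa$ vanishes outside $\hat S$. For unknown $\Theta$, any nonzero entry $\kappa_l$ with $l\notin\hat S$ satisfies
$$(K_{B,j}+K_{B,B}\kappa)_l=-\lambda_j\operatorname{sgn}\kappa_l.$$
In both cases $\kappa^T(K_{B,j}+K_{B,B}\kappa)\le0$. Lemma 3.3 then gives $\|\kappa\|=O_P(\theta_0\gamma_2)=o_P(1)$. Hence $\nu$ and $\|\hat w\|/\sqrt n$ tend to one in probability.

We claim that
$$\|\kappa_{B\setminus\hat S}\|=o_P(\theta_0\gamma_2).\tag{16}$$
Only unknown $\Theta$ needs an argument. In that case $\theta_0\gamma_2u_l=\lambda_j/2$ on $B$. The vector
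$$\varrho=K_{B,j}+\theta_0\gamma_2u+(K_{B,B}-I)\kappa$$
has norm $o_P(\theta_0\gamma_2)$. At a nonzero penalized entry, $\kappa_l+\lambda_j\operatorname{sgn}\kappa_l=\lambda_j/2-\varrho_l$. Thus $|\kappa_l|\le|\varrho_l|$, which proves (16).

**(iv) The bias.** Substitution in (8) gives
$$\nu(\hat\beta_j^{BS}-\beta_j)=f_j-K_{j,B}\hat D_B+\kappa^T(f_B-K_{B,B}\hat D_B).$$
By Lemma 3.3, (13) and (14), $-K_{j,B}\hat D_B=-(1+o_P(1))b_n$.

For the last term, note that $f_B-K_{B,B}\hat D_B\approx f_B-D^0$. Split the inner product between $B\cap\hat S$ and $B\setminus\hat S$. By (14)–(16), its absolute value is at most
$$O_P(\theta_0\gamma_2)\,o_P(\sqrt{m/n})+o_P(\theta_0\gamma_2)\,O_P(\sqrt m\,d_n)=o_P(b_n).$$
Finally, $Z_n=\sqrt n f_j/\nu\Rightarrow N(0,1)$.

We have $b_n=m\lambda_jd_n/2$ for unknown $\Theta$, and $b_n=\theta_0\sqrt m\,d_n/4$ for known $\Theta$. The stated orders follow from $m\asymp s\tau^2/n^2$ and $\theta_0\sim\tau/n$. ∎

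### 5.3 Proofs of the corollaries

Sufficiency in Corollary 3.6 follows from Theorem 3.4 and $\tau\le Cs$. It is uniform because the theorem holds along every sequence of models in the class.

If one of the necessary conditions fails, pass to a subsequence on which the corresponding ratio is bounded away from zero. In each case $s\log p=o(n)$ then implies $s\gg n^{3/4}$. Hence $\tau_0=s/4$ is admissible in Section 2. Use Configuration I for (i) and (ii), and Configuration II for (iii). Along a further subsequence, $\sqrt n\,b_n\to b\in(0,\infty]$. By Theorem 3.5, the coverage tends to $\mathbb P(|N(0,1)-b|\le q_{1-\alpha/2})<1-\alpha$.

For Corollary 3.7, linear images of log-concave vectors are log-concave, so $\tau^2=O(s)$ in either case. Then
$$\sqrt n\,r_n\lesssim\frac{s_-\log p}{\sqrt n}+\frac{s^2\log p}{n^{5/2}}+\frac{s\sqrt{\log p}}n\to0.\qquad∎$$

## Appendix A. Proofs of the lemmas in Section 3

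### A.1 A technical lemma

**Lemma A.1 (Approximate KKT conditions).** *Assume (7) and $k=o(N)$, and fix $\delta>0$. Let $b$ be supported on a set $U$ with $|U|\le N/2$. Let $\zeta\in\partial\|b\|_1$ satisfy $|\zeta_l|\le1-\delta$ outside $U$. Suppose that*
$$X^T(y'-Xb)/n=\lambda\zeta+r_1+X^Tr_2/n,$$
*where $r_1$ is supported on $U$ and $\|r_1\|+\|r_2\|/\sqrt n\le C\sqrt k\lambda$. Then, for large $n$, $\Delta=\mathcal L(y')-b$ satisfies*
$$\|\Delta\|+\|X\Delta\|/\sqrt n\le C'\sqrt k\lambda,\qquad\|\Delta_{U^c}\|_0\le C'k,$$
*where $C'$ depends only on $C,M,\delta$.*

*Proof.* If $\hat\zeta$ is the Lasso subgradient, then
$$\lambda(\hat\zeta-\zeta)=r_1+X^T(r_2-X\Delta)/n.\tag{17}$$
Put $a=\|X\Delta\|/\sqrt n$ and $\ell=\|\Delta_{U^c}\|_1$. Monotonicity and the margin outside $U$ give $\Delta^T(\hat\zeta-\zeta)\ge\delta\ell$. Hence
$$a^2+\delta\lambda\ell\le C\sqrt k\lambda(\|\Delta\|+a).$$
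As in [6], order the entries of $\Delta_{U^c}$ by decreasing magnitude and split them into blocks of size $\lfloor N/2\rfloor$. The norms of all blocks after the first sum to at most $C\ell/\sqrt N$. Apply (7) to $U$ together with the first block, and separately to each later block. This gives $\|\Delta\|\le C(a+\ell/\sqrt N)$.

Since $k=o(N)$, the resulting term in $\ell$ can be absorbed on the left. We obtain $a\le C\sqrt k\lambda$, $\ell\le Ck\lambda$ and $\|\Delta\|\le C\sqrt k\lambda$.

If $F\subseteq\operatorname{supp}(\Delta)\setminus U$ and $|F|\le N$, then (17) and (7) give $\delta\lambda\sqrt{|F|}\le C\sqrt k\lambda$. Thus $|F|\le Ck<N$ for every such $F$, so the whole set obeys this bound. ∎

### A.2 Proof of Lemma 3.1

Let $Q=(G+I/n)^{-1}$. Define $Q_i$ in the same way after removing $\xi_i\xi_i^T/n$ from $G$, and put $\bar Q=\mathbb EQ_1$. By (6), outside an event of probability $Ce^{-cn}$, the eigenvalues of $G$ and of $G-\xi_1\xi_1^T/n$ lie in $[1/2,2]$. Since $\|Q\|,\|Q_1\|\le n$ always, their fourth moments are bounded by $C$.

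**(i) Fluctuations.** We use the usual deletion argument for suprema; see [4]. For a unit vector $a$, set
$$\Psi=\max_{\|w\|\le2}\{2a^Tw-w^T(G+I/n)w\}\in[0,4].$$
It equals $a^TQa$ when $G\succeq I/2$. Let $\Psi_i$ be the maximum after deleting observation $i$, attained at $w_i$. Then
$$0\le\Psi_i-\Psi\le(\xi_i^Tw_i)^2/n,$$
and both $\Psi_i$ and $w_i$ are independent of $\xi_i$.

Write $\mathbb E_i$ for expectation given the first $i$ observations. The martingale differences of $\Psi$ are $Y_i=(\mathbb E_i-\mathbb E_{i-1})(\Psi-\Psi_i)$. They satisfy $\mathbb E_{i-1}|Y_i|^q\le q!(C/n)^q$ for all integers $q\ge2$. The martingale Bernstein inequality gives
$$\operatorname{Var}\Psi\le C/n,\qquad\mathbb P\big(|\Psi-\mathbb E\Psi|>C\sqrt{t/n}\big)\le2e^{-t}\quad(1\le t\le n).\tag{18}$$
The difference $\Psi-a^TQa$ has $L^2$-norm at most $Cne^{-cn}\le C/n$. By the Sherman–Morrison formula,
$$0\le a^T(Q_1-Q)a\le(a^TQ_1\xi_1)^2/n,$$
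so this difference also has $L^2$-norm at most $C/n$. Therefore
$$\operatorname{Var}(a^TQ_1a)\le C/n,\qquad|\mathbb E\Psi-a^T\bar Qa|\le C/n.\tag{19}$$

**(ii) The mean.** Put $\ell=\xi_1^TQ_1\xi_1/n$ and $\mu=1+\mathbb E\ell$. Since $0\le\mathbb E\ell\le Cd/n$, we have $\mu\in[1,2]$. Exchangeability and Sherman–Morrison give
$$I-\mathbb EQ/n=\mathbb E[QG]=\mathbb E\frac{Q_1\xi_1\xi_1^T}{1+\ell}.$$
As $\mathbb E[Q_1\xi_1\xi_1^T]=\bar Q$, it follows that
$$\bar Q-\mu I=\mathbb E\Big[Q_1\xi_1\xi_1^T\frac{\ell-\mathbb E\ell}{1+\ell}\Big]-\frac\mu n\mathbb EQ.$$
Test this identity against two unit vectors and apply Hölder's inequality with exponents $(4,4,2)$. We get
$$\varepsilon:=\|\bar Q-\mu I\|\le C\operatorname{sd}(\ell)+C/n.$$
On the other hand,
$$n\ell=\mu\|\xi_1\|^2+\xi_1^T(\bar Q-\mu I)\xi_1+\xi_1^T(Q_1-\bar Q)\xi_1.$$
Use $\mathbb E\|\xi_1\|^4\le Cd^2$, and apply (19) conditionally on $\xi_1$ to the last term. This yields
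$$n\operatorname{sd}(\ell)\le2\tau_\xi+Cd\varepsilon+Cd/\sqrt n.$$
For $d\le cn$, the two inequalities imply $\varepsilon\le C(\tau_\xi/n+n^{-1/2})$.

When $G\succeq I/2$, we have $\|G^{-1}-Q\|\le4/n$. Combining these estimates with (18) and (19) proves the first bound for $a=b$. Polarization gives it for all $a,b$.

**(iii) The other two bounds.** A functional of variance zero makes its bound trivial. Otherwise we may rescale $\eta,\eta'$ to have variance one. The vectors $(\xi,\eta)$ and $(\xi,\eta,\eta')$ are then isotropic linear images of $x$. Their squared norms have standard deviation at most $\tau_\xi+C$. The first bound thus controls their inverse Gram matrices between orthogonal directions.

For $(\xi,\eta)$, the entry of the inverse between $(a,0)$ and the last coordinate equals $-a^TG^{-1}\Xi^T\boldsymbol\eta/n$ divided by a Schur complement in $[1/2,2]$. This proves the second bound.

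For $(\xi,\eta,\eta')$, the third quantity is the absolute value of the off-diagonal entry of the $2\times2$ Schur complement. That matrix has eigenvalues in $[1/2,2]$, and its inverse is the last block of the inverse Gram matrix. The formula for a $2\times2$ inverse proves the third bound. ∎

### A.3 Proof of Lemma 3.2

Work on (7). In this proof, put
$$z=\operatorname{sgn}(\beta_S),\qquad d=H_{S,S}^{-1}z,\qquad g=H_{S^c,S}d.$$
Let $\bar d,\bar g$ be the same quantities with $\Sigma$ in place of $H$. Then $\|\bar d\|_\infty\le\rho_S$ and $\|\bar g\|_\infty\le\phi$. Note also that $\rho_S\ge1/M$.

**(i) Few coordinates deviate.** Take $\xi=\Sigma_{S,S}^{-1/2}x_S$ in Lemma 3.1, and set $\psi=(d-\mu\bar d,\ g-\bar g)\in\mathbb R^p$. For a unit vector $a$, let $\eta=a_{S^c}^T(x_{S^c}-\Sigma_{S^c,S}\Sigma_{S,S}^{-1}x_S)$. Then
$$a^T\psi=\big\{a_S^T\Sigma_{S,S}^{-1/2}(G^{-1}-\mu I)+n^{-1}\boldsymbol\eta^T\Xi G^{-1}\big\}\Sigma_{S,S}^{-1/2}z.$$
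The first two bounds of that lemma show that (9) applies to $\psi/\sqrt s$. Thus, w.h.p.,
$$\|\psi_J\|\le C\sqrt s\,\tau/n+C\sqrt{|J|s\log p/n}\qquad(|J|\le s).$$
Let $E=\{l:|\psi_l|>\min(1/M,(1-\phi)/2)\}$. Since $s\log p=o(n)$, every $J\subseteq E$ with $|J|\le s$ satisfies $|J|\le Cs\tau^2/n^2$. The last quantity is $o(s)$, so the bound applies to $E$ itself:
$$|E|\le Cs\tau^2/n^2,\qquad\|\psi_E\|\le C\sqrt s\,\tau/n.\tag{20}$$
Let $E'$ be the union of $E$ and the set of weak signals. Then $|E'|\le Ck$.

**(ii) Two approximate solutions.** Put $\delta=(1-\phi)/4$ and
$$\hat e=H_{S,S}^{-1}X_S^T\epsilon/n,\qquad f=X_{S^c}^TP_S^\perp\epsilon/n.$$
For large $c_1$, a sub-Gaussian union bound conditional on $X$ gives $\|\hat e\|_\infty\le\lambda/M$ and $\|f\|_\infty\le\delta\lambda$ w.h.p. Extend $d$ and $\hat e$ by zero outside $S$, and define
$$b^{(1)}=\beta+\hat e-\lambda d,\qquad b^{(2)}=\beta+\hat e-2\lambda d.$$
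On $S\setminus E'$ we have $|d_l|\le3\rho_S$ and $|\beta_l|>8\rho_S\lambda$. Both vectors therefore have sign $z_l$ there, with magnitude at least $\rho_S\lambda$. In the blocks $(S,S^c)$,
$$X^T(y-Xb^{(1)})/n=(\lambda z,\ f+\lambda g),\qquad H(b^{(1)}-b^{(2)})=(\lambda z,\ \lambda g).$$
Outside $U=S\cup E$, the entries of both right sides are at most $(1-\delta)\lambda$ in absolute value.

For each $b^{(i)}$, choose $\zeta$ equal to the corresponding right side divided by $\lambda$ outside $E'$, and to any subgradient on $E'$. The discrepancy $r_1$ is supported on $E'\subseteq U$. By (20),
$$\|r_1\|\le\lambda\big(2\sqrt{|E'|}+\|\psi_E\|\big)\le C\sqrt k\lambda.$$

**(iii) The actual solutions.** Apply Lemma A.1 first to $b^{(1)}$, with response $y$ and $r_2=0$. Then apply it to $b^{(2)}$, with response $X\hat\beta$ and $r_2=X(\hat\beta-b^{(1)})$. Together with (20), this gives
$$\|\hat\beta-b^{(1)}\|+\|\hat\beta^*-b^{(2)}\|\le C\sqrt k\lambda,\qquad|\hat S\setminus S|+|\hat S^*\setminus S|\le Ck.$$
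Each coordinate of $S\setminus(E'\cup\hat S)$ contributes at least $\lambda^2/M^2$ to $\|\hat\beta-b^{(1)}\|^2$. Hence $|S\setminus\hat S|\le Ck$. Finally,
$$\hat D=\hat e+2(\hat\beta-b^{(1)})-(\hat\beta^*-b^{(2)}).$$
Since $\|\hat e\|_\infty\le\lambda/M$, the bound on $\|\hat D_J\|$ follows. ∎
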